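# Characterizing Arbitrary Lindbladians on a Fixed Clock: Control-Free Protocols Miss the Standard Quantum Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hardware usually restricts evolution times to multiples of a clock period $\Delta$. For a closed system of strength $\Gamma$, this does not affect the precision scaling once $\Gamma\Delta$ is a small constant. We show that open systems have no such safe period. For $\Gamma\Delta\le1/11$, learning a Lindbladian coefficient to precision $\epsilon$ takes $(\Gamma/\epsilon)^{2+\Theta(\Gamma\Delta)}$ control-free experiments in the worst case, up to logarithms. The lower bound allows ancillas, entangled probes and adaptivity, but no quantum memory between experiments. It holds for one single-qubit Hamiltonian coefficient, with a known dissipator and sparsity polynomial in $\Gamma/\epsilon$. With $r$ evolution times fixed in advance, the optimal exponent is $2+\Theta(1/r)$. For self-adjoint generators with spectrum in $[-\Gamma,0]$, we find the one-coefficient exponent exactly on every clock: it equals $\pi/(2\arctan e^{-\Gamma\Delta/2})$.

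---

The generator of a noisy device is the derivative of its dynamics at time zero, while an experiment samples those dynamics only at the times its electronics can produce. Scalable protocols bridge the two by differentiating a polynomial fit [1–4]. Zhou and Gong [1] use this method to reconstruct a Lindbladian of sparsity $M_0$ from product Pauli experiments in evolution time $\widetilde O(\Gamma M_0^2/\epsilon^2)$. A single prescribed coefficient costs them $\widetilde O(\Gamma/\epsilon^2)$, the standard quantum limit.

They also prove two timing guarantees: logarithmically many distinct times suffice, and these can be rounded to a hardware clock. However, their clock period must shrink at least linearly in $\epsilon$, even for one coefficient. Their closed-system protocol works with a period of order $1/\Gamma$ [5]. They ask whether its sparsity-independent cost is attainable for open systems. Chen and Yu [4] attain it with stabilizer probes and freely chosen times.

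Existing lower bounds do not say whether the clock must shrink. Those in Refs. [4,6,7] scale as $\epsilon^{-2}$. The known timing obstructions are aliasing [5] and rapid mixing [3], and both need times at least of order $1/\Gamma$. When $\Gamma\Delta$ is small neither occurs, and the channel of a single tick determines the generator uniquely.

In this work, we show that every fixed clock nevertheless changes the precision exponent. We determine, up to constants, the coarsest clock and the fewest distinct times that permit a sparsity-independent standard quantum limit. The passage from linear estimators to lower bounds follows Donoho and Liu and Polyanskiy and Wu [8]. Analytic continuation plays a similar role in population recovery [9], and moment-matched Lindbladian ensembles appear in Ref. [7]. Our main new step shows that two unequal decay rates, even when known, remove the symmetry that protects closed systems.

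*Notations.—* Following Ref. [1], we write $E_a$ for the Pauli strings on $n$ qubits and

$$\mathcal L(\rho)=-i[H,\rho]+\sum_{u,v\ne0}A_{uv}\Big(E_u\rho E_v-\tfrac12\{E_vE_u,\rho\}\Big),\qquad H=\sum_{s\neq0}h_sE_s .$$

The learner knows a bound $\Gamma\ge\Gamma_*:=2\|H\|+2\sum|A_{uv}|$. The sparsity is $|\{s:h_s\ne0\}|+|\{u:A_{uu}>0\}|^2$. The unit bound on coefficients in Ref. [1] is automatic in time units with $\Gamma\le2$, so we omit it. We set $\ell=\log(\Gamma/\epsilon)$ and assume that $\ell$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A *control-free shot* prepares any state of the system and an ancilla, applies $e^{t\mathcal L}$ once, and performs any joint measurement with finitely many outcomes. All choices may depend on earlier outcomes, but only classical information passes between shots. A protocol has cost $(N,T)$ if every run uses at most $N$ shots and total evolution time at most $T$. It must achieve error $\epsilon$ with probability at least $2/3$.

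Times belong to a *schedule* $\mathcal T$ of one of two kinds, each with a coarseness $\vartheta$.

- A **clock** is $\mathcal T=\{\Delta,2\Delta,\dots\}$, with $\vartheta=\Gamma\Delta\le1/11$.
- A **menu** is a set of at most $r$ positive times fixed in advance, with $\vartheta=1/r$.

*The lower bound and the matching protocol.—* Our main result treats both schedules.

**Theorem 1** (Informal, see Theorems 3 and 4). *On every schedule, a control-free protocol for the Hamiltonian coefficient of $Z_1$ needs*

$$N\ge c\,\ell^2\Big(\frac\Gamma\epsilon\Big)^{2+c\vartheta},\qquad \Gamma T\ge c\,\ell\Big(\frac\Gamma\epsilon\Big)^{2+c\vartheta}.\tag{1}$$

*This holds with a known dissipator, $O(\ell)$ qubits and sparsity $(\Gamma/\epsilon)^{O(1)}$.*

*Conversely, on every clock and on a suitable menu of each size, product Pauli shots estimate any one coefficient within these costs with $C$ in place of $c$. Ancilla-assisted shots estimate all coefficients at a further factor $O(\ell)$.*

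The theorem has three consequences for the guarantees of Ref. [1].

First, for general generators, the costs $\widetilde O(\Gamma^2/\epsilon^2)$ and $\widetilde O(\Gamma/\epsilon^2)$ are attainable exactly when

$$\Gamma\Delta=O\Big(\frac{\log\ell}{\ell}\Big)\ \text{ on a clock},\qquad r=\Omega\Big(\frac{\ell}{\log\ell}\Big)\ \text{ on a well-chosen menu}.$$

Thus the one-coefficient clock condition of Ref. [1] can be relaxed exponentially, though not to a constant. Its number of distinct times can be reduced by only a factor of order $\log\log(\Gamma/\epsilon)$.

Second, on a fixed clock the sparsity question has a negative answer. Any time bound $\widetilde O(M_0^a\Gamma/\epsilon^2)$ must have $a\ge c\,\Gamma\Delta$. The sparsity of our instances grows with $1/\epsilon$, and we claim no change of exponent at fixed sparsity.

Third, the clock penalty is caused by dissipation. When $A=0$, one coefficient costs $O(\Gamma^2/\epsilon^2)$ shots on each of these clocks.

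For purely relaxing dynamics we can compute the exponent, with no restriction on the period.

**Theorem 2** (The exact exponent). *Replace the promise $\Gamma_*\le\Gamma$ by the promise that $\mathcal L$ is self-adjoint for the Hilbert–Schmidt inner product, with spectrum in $[-\Gamma,0]$. Fix any $\theta=\Gamma\Delta>0$. As $\epsilon/\Gamma\to0$, the optimal number of control-free shots at multiples of $\Delta$ for one coefficient, in the worst case over coefficients and system sizes, is $(\Gamma/\epsilon)^{\beta(\theta)+o(1)}$, where*

$$\beta(\theta)=\frac{\pi}{2\arctan e^{-\theta/2}} .$$

For small $\theta$ this is $2+2\theta/\pi+O(\theta^2)$. At $\theta=\log3$ it equals $3$.

The upper bound in Theorem 1 comes from Algorithm 1. Its times are equally spaced near zero and grow quadratically afterwards. The weights are computed from the times actually used, so rounding introduces no bias of its own.

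> **Algorithm 1: Endpoint differentiation on a schedule.**
>
> 1. On a clock, set $R=\lceil\ell\rceil$ and $m=\lceil11\vartheta R\rceil$. Let $\tau$ be the largest multiple of $\Delta$ not exceeding $m/(11R\Gamma)$.
> 2. For a menu, instead set $R=\min(r,\lceil\ell\rceil)$, $m=1$ and $\tau=e^{-\ell/R}/(4R\Gamma)$.
> 3. Put $n_k=k$ for $k\le m$ and $n_k=\lceil k^2/m\rceil$ for $k>m$. Use $t_0=\tau$ and $t_k=2\tau n_k$ for $1\le k<R$.
> 4. Estimate the response $f(t_k)$ with a number of shots proportional to $(k+1)^{-4}$.
> 5. Return $\sum_kw_k(\widehat f(t_k)-f(0))$, where $w_k=t_k^{-1}\prod_{j\ne k}t_j/(t_j-t_k)$.

For the lower bound, we build a Hamiltonian from many $2\times2$ blocks and hide it in a random basis. The learner then sees essentially only averages over the blocks. By duality, its cost is governed by the weights of functions $p(\lambda)=\sum_tw_t(e^{t\lambda}-1)$ applied to the blocks. Two unequal decay rates force $p$ to be close to a nonconstant polynomial on a disc in the left half-plane. Part of this closeness survives out to distance $1/\Delta$. There $p$ is periodic and the polynomial is not, so the weights must be large.

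*Conclusions.—* In the worst case, the clock period enters the precision exponent of control-free Lindbladian learning, even far below the aliasing threshold. We leave two questions open. The first is whether quantum memory, or control between ticks, restores the exponent $2$. The second is the exact exponent under the promise $\Gamma_*\le\Gamma$, for which Theorem 1 gives the excess over $2$ only up to a constant factor.

---

# Supplementary Materials

## I. Learning on a coarse schedule

### A. Basic notations and imported results

Write $e^{t\mathcal L}(X)=\sum_{a,b}\chi_{ab}(t)E_aXE_b$. The matrix $\chi(t)$ is the Choi state in the Bell basis. We use four known results.

**(F1)** [1] We have $A_{uv}=\chi_{uv}'(0)$, $h_s=\operatorname{Im}\chi_{0s}'(0)$, $\|\mathcal L\|_\diamond\le\Gamma_*$ and $|\chi_{ab}^{(k)}(t)|\le\Gamma_*^k$. Each $\chi_{ab}(t)$ is an average, with unit phases, of responses $2^{-n}\operatorname{Tr}(E_{q'}e^{t\mathcal L}(E_q))$. One product Pauli shot gives an unbiased estimate of it with modulus at most one.

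**(F2)** [10] A random Clifford measurement of one copy of a state gives, simultaneously for all observables $O$, unbiased estimates of variance at most $3\operatorname{Tr}O^2$.

**(F3)** [11] A function of independent Haar unitaries in $U(D)$ that is $L$-Lipschitz in Hilbert–Schmidt norm is sub-Gaussian, with variance proxy $CL^2/D$.

**(F4)** (Two-constants theorem [12]) Suppose a holomorphic function has modulus at most $M$ on a domain, and at most $m\le M$ on a boundary set of harmonic measure $\omega$ as seen from $z$. Then its modulus at $z$ is at most $m^\omega M^{1-\omega}$.

### B. Estimating derivatives from scheduled times

**Lemma 1** (The scheduled times have small bias and summable weights). *Suppose $|f^{(k)}|\le\Gamma^k$ on $[0,\infty)$ for all $k$. Then Algorithm 1 estimates $f'(0)$ with bias at most $\epsilon/2$, and $|w_k|\le C^m\tau^{-1}(k+1)^{-4}$.*

*Proof.* Both parameter choices satisfy $1\le m\le R$ and $4\Gamma\tau R/m\le e^{-\ell/R}$. Also $t_k\le4\tau\max(k,1)R/m$. The interpolation remainder bounds the bias by

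$$\frac{\Gamma^{R+1}}{(R+1)!}\prod_kt_k\le\frac\Gamma2\Big(\frac{4\Gamma\tau R}m\Big)^R\le\frac\epsilon2 .$$

For $k\ge1$, let $\Pi_k=\prod_{j\ne k}n_j/|n_j-n_k|$, with $1\le j<R$. We claim that $\Pi_k\le C^m$.

If $k\le m$, the factors with $j\le m$ contribute at most $\binom mk$. The others contribute at most $\prod_{j>m}j^2/(j^2-m^2)=\binom{2m}m$.

If $k>m$, compare $\Pi_k$ factor by factor with

$$\prod_{j\ne k}\frac{j^2}{|j^2-k^2|}=\frac{2\,(R-1)!^2}{(R-1-k)!\,(R-1+k)!}\le2 .$$

For $j\le m$ the ratio of factors is at most $\frac mj\frac{k^2-j^2}{k^2-mj}\le\frac{2m}j$. These ratios multiply to at most $(2e)^m$. For $j>m$ we have $|j^2-k^2|>2m$, so the ratio is at most

$$\Big(1+\frac m{j^2}\Big)\Big(1-\frac m{|j^2-k^2|}\Big)^{-1}\le\exp\Big(\frac m{j^2}+\frac{2m}{(j-k)^2}\Big).$$

These multiply to at most $e^{8m}$, which proves the claim.

Finally, $n_k\ge k^2/m$ for all $k\ge1$. The weight bound follows from

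$$|w_k|=\frac{\Pi_k}{2\tau n_k(2n_k-1)},\qquad |w_0|=\frac1\tau\prod_j\frac{2n_j}{2n_j-1}\le\frac{e^{2m}}\tau .\qquad∎$$

### C. The performance guarantee

**Theorem 3** (The upper bound). *On any clock, and on the menu chosen by Algorithm 1, product Pauli shots estimate any one coefficient with*

$$N\le C\ell^2(\Gamma/\epsilon)^{2+C\vartheta},\qquad \Gamma T\le C\ell(\Gamma/\epsilon)^{2+C\vartheta}.$$

*Ancilla-assisted shots at the same times estimate all coefficients at $O(\ell)$ times these costs.*

*Proof.* Put $W=C^m/\tau$ and $S=C_0W^2/\epsilon^2$ for a large constant $C_0$. A *round* takes $N_k=\lceil S(k+1)^{-4}\rceil$ shots at $t_k$. Then

$$\sum_kw_k^2/N_k\le2\epsilon^2/C_0.\tag{S1}$$

By (F1), Lemma 1 and Chebyshev's inequality, one round estimates $\chi'_{ab}(0)$ to error $\epsilon$.

Since $t_k\le2\tau(k+1)^2$ and $R^3=O(S)$, a round uses $O(S)$ shots and time $O(\tau S)$. On a clock, $m\le1+C\vartheta\ell$ and $1/\tau\le22R\Gamma$. On a menu, $m=1$ and $1/\tau\le C\Gamma\ell e^{\vartheta\ell}$. This gives the stated costs.

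For all coefficients we use the two-stage method of Ref. [4], applied to Choi states. Suppose $(a,b)\ne(0,0)$ and $|\chi_{ab}'(0)|>\epsilon$. Positivity gives $|\chi_{ab}|\le\sqrt{\chi_{aa}}$, so $\sum_k|w_k|\sqrt{\chi_{aa}(t_k)}\ge\epsilon/2$. Cauchy–Schwarz and (S1) give $\sum_kN_k\chi_{aa}(t_k)\ge1$, and likewise for $b$.

At most $O(S)$ labels satisfy this inequality. Each appears in a round of Bell measurements with probability at least $1-1/e$. Hence $O(\log S)=O(\ell)$ rounds list them all with probability $0.9$.

Next run $O(\ell)$ rounds of (F2), and take medians of real and imaginary parts. With probability $0.9$, this estimates $\chi'_{ab}(0)$ for all $O(S^2\ell^2)$ listed pairs. Report zero for the other pairs. ∎

### D. Comparison with closed systems

We recall why band-limited sampling [5] avoids the penalty. If $A=0$, then $f=\operatorname{Im}\chi_{0s}$ is a sum of sines with frequencies at most $\Gamma$. Choose a clock time $\tau$ with $\pi/4\le\Gamma\tau\le\pi/2$. The Fourier series of the triangle wave gives

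$$h_s=\frac4{\pi\tau}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}f\big((2j+1)\tau\big).$$

The weights have absolute sum at most $2\Gamma$. Sampling $j$ in proportion to their moduli therefore needs $O(\Gamma^2/\epsilon^2)$ shots.

## II. Hiding a generator in a random basis

We treat both costs together. Let $\kappa\in\{0,\frac12\}$, and say that a protocol has *budget* $\mathcal C$ if $\sum_jt_j^{2\kappa}\le\mathcal C$ on every run. Thus $\kappa=0$ counts shots and $\kappa=\frac12$ counts time.

Let the system have dimension $d\le4D$. Let $U$ be either $I_2\otimes U_1$ or $I_{2D}\oplus U_1\oplus U_2$, with independent Haar unitaries $U_i\in U(D)$. Define

$$\mathcal L^U(\rho)=U\mathcal L(U^\dagger\rho U)U^\dagger,\qquad \overline\Phi_t=\mathbb E_Ue^{t\mathcal L^U}.$$

Let $\mathbb P_U$ be the law of a protocol's transcript under $\mathcal L^U$, and let $\overline{\mathbb P}$ be its law under the channels $\overline\Phi_t$. The next proof uses the information bound on adaptive bias from Ref. [13].

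**Lemma 2** (One fixed random basis behaves like a fresh basis in each shot). *If $\|\mathcal L\|_\diamond\le18$, every protocol of budget $\mathcal C$ satisfies*

$$\operatorname{TV}(\mathbb E_U\mathbb P_U,\overline{\mathbb P})\le C\,\mathcal C^{3/2}\sqrt{\log(4D)/D}.$$

*Proof.* Fix the protocol's internal randomness, and pad runs to equal length with trivial shots. Put $s_j=\min(t_j,1)$, with $s_j=0$ for padding, so that $\sum_js_j\le\mathcal C$. Since $\|e^{t\mathcal L}-\mathrm{id}\|_\diamond\le\min(2,18t)$,

$$\|e^{t_j\mathcal L^U}-e^{t_j\mathcal L^{U'}}\|_\diamond\le Cs_j\|U-U'\|.\tag{S2}$$

We first bound the information gained about $U$. Fix a shot, with outcome law $p_U$ and Haar average $\bar p$. The function $U\mapsto p_U(y)$ lies in the span of the $d^4$ matrix entries of $e^{t\mathcal L^U}$. This span is invariant under left translation, so its reproducing kernel is constant on the diagonal. Its elements therefore satisfy

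$$\|f\|_\infty^2\le d^4\|f\|_2^2\le d^4\|f\|_\infty\|f\|_1 .$$

Hence $p_U\le d^4\bar p$. Together with (S2), this gives

$$\operatorname{KL}(p_U\|\bar p)\le(1+4\log d)\operatorname{TV}(p_U,\bar p)\le Cs_j\log d .$$

Let $\mathcal K_j$ be the relative entropy, with respect to Haar measure, of the posterior of $U$ after $j$ shots. By convexity it is a submartingale. By the chain rule, its final value obeys

$$\mathbb E\mathcal K_{\rm fin}\le\mathbb E_U\operatorname{KL}(\mathbb P_U\|\overline{\mathbb P})\le C\mathcal C\log d .$$

Now fix the first $j-1$ outcomes. By (S2), the probability of any event in shot $j$ is a $Cs_j$-Lipschitz function of $U$. By (F3) and the Donsker–Varadhan inequality, its posterior mean and its Haar mean differ by at most $Cs_j\sqrt{\mathcal K_{j-1}/D}$. Summing these conditional distances gives

$$\operatorname{TV}\le C\,\mathbb E\sum_js_j\sqrt{\mathcal K_{j-1}/D}\le C\Big(\frac{\mathcal C}D\,\mathbb E\sum_js_j\mathcal K_{j-1}\Big)^{1/2}.$$

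The past determines $s_j$, so $\mathbb E s_j\mathcal K_{j-1}\le\mathbb E s_j\mathcal K_{\rm fin}$. The last expectation is thus at most $\mathcal C\,\mathbb E\mathcal K_{\rm fin}$, which proves the lemma. ∎

**Proposition 1** (Close averaged channels give a lower bound). *Let $\|\mathcal L_\pm\|_\diamond\le18$, $0<\delta\le1$ and $D\ge C\delta^{-7}$. Suppose that, for every shot at every allowed time $t$, the outcome laws of the two averaged channels satisfy*

$$\sum_y\Big(\sqrt{p_+(y)}-\sqrt{p_-(y)}\Big)^2\le\delta^2t^{2\kappa}.\tag{S3}$$

*Then distinguishing $\mathcal L_+^U$ from $\mathcal L_-^U$ with probability $2/3$, for unknown $U$, needs budget at least $1/(36\delta^2)$.*

*Proof.* Suppose the budget $\mathcal C$ is smaller. Each shot has affinity $\sum_y\sqrt{p_+p_-}\ge1-\delta^2t^{2\kappa}/2$. Backward induction on the protocol tree gives affinity at least $1-\delta^2\mathcal C/2$ for $\overline{\mathbb P}_\pm$. Their total variation distance is therefore at most $\delta\sqrt{\mathcal C}<1/6$.

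Lemma 2 adds at most $1/12$ for each sign. The total is less than the $1/3$ that success requires. ∎

## III. Accurate weights must be large

In this section and the next, we choose time units with $\Gamma=18$ and put $\eta=8\epsilon$.

Let $G=\operatorname{diag}(2,3)$. Let $\mathcal B$ be the cube of real symmetric $2\times2$ matrices with entries in $[-1,1]$. Define

$$g_j(B,t)=\operatorname{Im}\big(e^{t(iB-G)}\big)_{jj},\qquad j=1,2 .$$

These functions are odd in $B$. We study finitely supported real weights $w_{j,t}$, with $t\in\mathcal T$, that satisfy

$$\sup_{B\in\mathcal B}\Big|\operatorname{Tr}B-\sum_{j,t}w_{j,t}\,g_j(B,t)\Big|\le\eta,\qquad\sum_{j,t}|w_{j,t}|\,t^\kappa\le W,\tag{S4}$$

where $W\ge1$. Put $p_j(\lambda)=\sum_tw_{j,t}(e^{t\lambda}-1)$. Then

$$|p_j(\lambda)|\le2W|\lambda|^\kappa\qquad(\operatorname{Re}\lambda\le0).\tag{S5}$$

### A. Rigidity from two decay rates

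**Lemma 3** (Two decay rates force a polynomial). *There is an absolute $\alpha>0$ with the following property. Under (S4), some polynomial $P$ of degree at most $7$ satisfies*

$$\sup_{|\lambda+2|\le1/4}|p_1(\lambda)-P(\lambda)|+|P'(-2)-1|\le CW\eta^\alpha .$$

*Proof.* For complex $u,v,\xi$, define

$$K=\begin{pmatrix}-2+u&\xi\\ \xi&-3+v\end{pmatrix},\qquad F(u,v,\xi)=p_1(K)_{11}+p_2(K)_{22},$$

$$\mathcal R(u,v,\xi)=F(u,v,\xi)-F(-u,-v,-\xi)-2(u+v).$$

On the unit polydisc, $K+K^\dagger\preceq0$ and $\|K\|\le5$. Thus $\|e^{tK}-I\|\le5t^\kappa$ and $|\mathcal R|\le14W$. If all three variables lie in $i[-1,1]$, the two values of $F$ are complex conjugates, and (S4) gives $|\mathcal R|\le2\eta$.

Apply (F4) on half-discs, one variable at a time. On the polydisc of radius $1/2$ we obtain $\mathcal R=O(\varrho)$, where $\varrho=W\eta^\alpha$. Cauchy's estimate for $\partial_u\mathcal R(0)$ gives

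$$p_1'(-2)=1+O(\varrho).\tag{S6}$$

Now let $|u|,|v|\le1/4$. Put $x=-2+u$, $y=-3+v$, $z=u-v$ and $\tilde p=p_2-p_1$. In terms of divided differences, the coefficient of $\xi^2$ in $F$ is

$$\Psi(u,v)=p_1[x,x,y]+p_2[x,y,y]=\frac{p_1'(x)-p_2'(y)}{1+z}+\frac{\tilde p(x)-\tilde p(y)}{(1+z)^2}.$$

Cauchy's estimate in $\xi$ gives $\Psi(u,v)-\Psi(-u,-v)=O(\varrho)$.

Multiply by $(1-z^2)^2$, and write $\phi_1(z)=(1+z)(1-z)^2$ and $\phi_2(z)=(1-z)^2$. The result is $X-Y=O(\varrho)$, where

$$\begin{aligned}X&=\phi_1(z)p_1'(-2+u)+\phi_2(z)\tilde p(-2+u)-\phi_1(-z)p_1'(-2-u)-\phi_2(-z)\tilde p(-2-u),\\ Y&=\phi_1(z)p_2'(-3+v)+\phi_2(z)\tilde p(-3+v)-\phi_1(-z)p_2'(-3-v)-\phi_2(-z)\tilde p(-3-v).\end{aligned}$$

For fixed $u$, $X$ is a cubic in $v$. For fixed $v$, $Y$ is a cubic in $u$. Fix four distinct points $v_i\in[-1/4,1/4]$, with Lagrange polynomials $l_i$. For $|u|\le1/4$ and $|v|\le2$,

$$X(u,v)=\sum_il_i(v)X(u,v_i)=\sum_il_i(v)Y(u,v_i)+O(\varrho).$$

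The last sum is a polynomial in $(u,v)$ of total degree at most $6$.

The four polynomials $\phi_1(\pm z),\phi_2(\pm z)$ are linearly independent, because no nonzero cubic has double zeros at both $1$ and $-1$. Hence there are absolute constants $b_1,\dots,b_4$ and points $z_1,\dots,z_4\in[-1,1]$ such that

$$p_1'(-2+u)=\sum_ib_i\,X(u,u-z_i).$$

So $p_1'(-2+u)$ is within $O(\varrho)$ of a polynomial of degree at most $6$ on $|u|\le1/4$. Integrate from $u=0$ and use (S6). ∎

### B. Continuation to large scales

Let $J=[-9/4,-2]$.

**Lemma 4** (Closeness to a polynomial persists far into the half-plane). *Let an entire function $p$ satisfy (S5), and let $P$ have degree at most $7$ with $|P'(-2)|\ge1/2$. Suppose $|p-P|\le e^{-\zeta}$ on $\Lambda_0J$, where $\Lambda_0\ge1$ and $\zeta>0$.*

*There is an absolute $c_1>0$ such that, for $\Lambda_0\le\Lambda\le c_1\zeta\Lambda_0$ and $\lambda_j=\Lambda(-1+2\pi ij)$,*

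$$c\Lambda\le\max_{0\le j\le7}|p(\lambda_j)-p(\lambda_0)|+W\Lambda^\kappa e^{-c\zeta\Lambda_0/\Lambda}.\tag{S7}$$

*In particular, $W\ge c\Lambda^{1-\kappa}$.*

*Proof.* Write $P=\sum_kP_k\lambda^k$ and $\|P\|_\Lambda=\sum_{k\ge1}|P_k|\Lambda^k$. The condition on $P'(-2)$ gives $\|P\|_\Lambda\ge c\Lambda$.

Set $M=\|P\|_\Lambda+W\Lambda^\kappa\ge1$. Evaluating at $-2\Lambda_0$ gives $|P_0|\le CM$. Consequently

$$\varphi(\lambda)=\frac{p(\lambda)-P(\lambda)}{(1-\lambda/\Lambda)^7}$$

has modulus at most $CM$ on the left half-plane, and at most $e^{-\zeta}$ on $\Lambda_0J$.

Consider the Green potential

$$\psi(\lambda)=\int_J\log\Big|\frac{\lambda+\Lambda_0x}{\lambda-\Lambda_0x}\Big|\,dx .$$

On the closed left half-plane it is continuous and bounded by an absolute constant. It vanishes on the imaginary axis and is harmonic off $\Lambda_0J$. Its integrand is at least $2\Lambda_0|x\operatorname{Re}\lambda|/|\lambda+\Lambda_0x|^2$, so $\psi(\lambda_j)\ge c\Lambda_0/\Lambda$.

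The maximum principle for subharmonic functions bounded above gives $|\varphi|\le CMe^{-\zeta\psi/\sup\psi}$. Therefore

$$|p(\lambda_j)-P(\lambda_j)|\le CMe^{-c\zeta\Lambda_0/\Lambda}.$$

Interpolation at the eight fixed points $\lambda_j/\Lambda$ gives $\|P\|_\Lambda\le C\max_j|P(\lambda_j)-P(\lambda_0)|$. Hence

$$\|P\|_\Lambda\le C\max_j|p(\lambda_j)-p(\lambda_0)|+C\big(\|P\|_\Lambda+W\Lambda^\kappa\big)e^{-c\zeta\Lambda_0/\Lambda}.$$

For small $c_1$, the multiple of $\|P\|_\Lambda$ on the right can be absorbed on the left. This proves (S7). The last claim follows from (S5). ∎

**Proposition 2** (A coarse schedule needs large weights). *On any schedule, (S4) implies $W\ge c\,\ell^{1-\kappa}e^{c\vartheta\ell}$.*

*Proof.* Since $\vartheta\le1$, we may assume $W\le e^{\alpha\ell/2}$. Put $\zeta=\alpha\ell/6$. For large $\ell$, Lemma 3 gives $|p_1-P|\le e^{-2\zeta}$ on $J$ and $|P'(-2)|\ge1/2$.

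*Clock.* Use Lemma 4 with $\Lambda_0=1$. If $1/\Delta>c_1\zeta$, then $\vartheta\ell=O(1)$, and the choice $\Lambda=c_1\zeta$ suffices.

Otherwise take $\Lambda=1/\Delta$. Since $e^{k\Delta\lambda_j}=e^{-k}$, the values $p_1(\lambda_j)$ all coincide. Now (S7) gives

$$W\ge c\,\Delta^{\kappa-1}e^{c\Delta\ell}=c\,\ell^{1-\kappa}(\Delta\ell)^{\kappa-1}e^{c\Delta\ell}.$$

Halving the constant in the exponent absorbs the factor $(\Delta\ell)^{\kappa-1}$.

*Menu.* We first extend the approximation by an inequality of Turán type [14]. Put $f(x)=(p_1-P)(-2-x)$ and $r'=r+8$. Given $x\ge1$, let $k=\lceil4r'x\rceil$.

The sequence $f(ix/k)$, $i=0,1,\dots$, obeys a linear recurrence of order $r'$ with roots $z_1,\dots,z_{r'}\in(0,1]$. Its first $r'$ terms are values of $f$ on $[0,1/4]$.

Reduce $z^k$ modulo the characteristic polynomial using Newton's interpolation formula. The divided difference of order $j$ is at most $\binom kj$. The coefficients of $\prod_{i\le j}(z-z_i)$ have absolute sum at most $2^j$. Thus

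$$|f(x)|\le\sum_{j<r'}2^j\binom kj\max_{[0,1/4]}|f|\le(10ex)^{r'}e^{-2\zeta}.$$

Let $\Lambda_0=e^{\zeta/r'}/(30e)$ if this number is at least $2$, and let $\Lambda_0=1$ otherwise. In both cases $|p_1-P|\le e^{-\zeta}$ on $\Lambda_0J$, and $\Lambda_0\ge ce^{c\ell/r}$. Apply Lemma 4 with $\Lambda=c_1\zeta\Lambda_0$. ∎

## IV. The complete lower bound

**Theorem 4** (The overall lower bound). *For every schedule and each of the two inequalities in (1), there is a family of Lindbladians on $O(\ell)$ qubits with a common dissipator, $\Gamma_*\le\Gamma$ and sparsity at most $(\Gamma/\epsilon)^C$, such that every control-free protocol estimating the coefficient of $Z_1$ on this family satisfies that inequality.*

*Proof.* Let $W$ be half the lower bound in Proposition 2. Then $1\le W\le e^{C\ell}$, and (S4) has no solution.

*Choosing the blocks.* Consider

$$\mathbb E_{B\sim\mu}\Big[\operatorname{Tr}B-\sum_{j,t}w_{j,t}\,g_j(B,t)\Big],$$

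where $\mu$ is a probability measure on $\mathcal B$ and $\sum|w_{j,t}|t^\kappa\le W$. The integrand is odd in $B$, so for each $w$ the maximum over $\mu$ exceeds $\eta$.

The expression is affine in each argument and continuous on the weakly compact set of measures. The minimax theorem therefore gives a single $\mu$ with

$$\mathbb E_\mu\operatorname{Tr}B\ge\eta+W\sup_{j,\ t\in\mathcal T}t^{-\kappa}\big|\mathbb E_\mu g_j(B,t)\big| .$$

After mixing $\mu$ with a point mass at $0$, we have $\mathbb E_\mu\operatorname{Tr}B=\eta$ and $|\mathbb E_\mu g_j|\le(\eta/W)t^\kappa$.

Set $\delta=4\eta/W$, and let $D$ be the least power of two above $C\delta^{-7}$. Round $\mu$ to a grid of mesh $D^{-1/4}$, and round its masses to multiples of $1/D$. This gives the uniform measure on a list $B_1,\dots,B_D$, at Wasserstein distance $O(D^{-1/4})$ from $\mu$.

By Duhamel's formula, $g_j(\cdot,t)$ has Lipschitz constant at most $te^{-2t}\le t^\kappa$. Hence, for all $t\in\mathcal T$,

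$$\frac1D\sum_i\operatorname{Tr}B_i\ge\frac{3\eta}4,\qquad\Big|\frac1D\sum_ig_j(B_i,t)\Big|\le\frac\delta2\,t^\kappa .\tag{S8}$$

*The generators.* On $\mathbb C^2\otimes\mathbb C^2\otimes\mathbb C^D$, let $\mathcal L_\pm$ have Hamiltonian $\pm H$, where

$$H=-|1\rangle\langle1|\otimes\sum_iB_i\otimes|i\rangle\langle i| .$$

Both have the jump operators

$$\frac1{2D}\,|0\rangle\langle1|\otimes E\,\big(\sqrt{2G}\otimes I\big),$$

where $E$ runs over the $4D^2$ Pauli strings on qubits $2,\dots,n$.

Each jump operator is traceless, and its Pauli coefficients have absolute sum $\sqrt6/(2D)$. Thus $\sum|A_{uv}|\le6$. The traceless part of $H$ has norm at most $3$, so $\Gamma_*\le18$.

Let $Q_0$ project the first qubit onto $|0\rangle$. Let $Q_1,Q_2$ project the first two qubits onto $|10\rangle,|11\rangle$. A jump resets the system to the stationary state $\sigma=Q_0/(2D)$, so

$$e^{t\mathcal L_\pm}(\rho)=V_\pm\rho V_\pm^\dagger+\operatorname{Tr}\big[(I-V_\pm^\dagger V_\pm)\rho\big]\,\sigma,\qquad V_\pm=e^{t(\mp iH-2Q_1-3Q_2)}.\tag{S9}$$

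The matrix $V_-$ is the entrywise complex conjugate of $V_+$.

Our family is $\{\mathcal L_\pm^U\}$, with $U=I\oplus U_1\oplus U_2$ on the ranges of $Q_0,Q_1,Q_2$. Conjugation by $U$ preserves the dissipator, $\Gamma_*$ and $Z_1$. The sparsity is at most $2(4D)^4\le(\Gamma/\epsilon)^C$.

The coefficient of $Z_1$ is $\pm(4D)^{-1}\sum_i\operatorname{Tr}B_i$. By (S8) its modulus exceeds $\epsilon$, so a successful estimate reveals the sign.

*The averaged channels.* Under conjugation by $U$, the invariant part of $V_\pm$ is

$$V_\pm^0=Q_0+\sum_{j=1,2}\frac{\operatorname{Tr}(Q_jV_\pm)}D\,Q_j .$$

The remainder consists of two traceless diagonal blocks and two off-diagonal blocks. These lie in four nontrivial, pairwise inequivalent irreducible representations.

By Schur orthogonality, the average of the first term in (S9) is $V_\pm^0\rho V_\pm^{0\dagger}$ plus a completely positive map determined by the Hilbert–Schmidt norms of those four blocks. The average of the second term is determined by the numbers $\operatorname{Tr}(Q_jV_\pm^\dagger V_\pm)$. Complex conjugation changes none of these norms or numbers. Therefore

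$$\overline\Phi_{\pm,t}(\rho)=V_\pm^0\rho V_\pm^{0\dagger}+\mathcal M_t(\rho),$$

with the same completely positive map $\mathcal M_t$ for both signs.

Purify the input of a shot to $|\phi\rangle$, and let $\{M_y\}$ be its measurement. Then $p_\pm(y)=\|M_y^{1/2}V_\pm^0\phi\|^2+b(y)$ for a common $b(y)\ge0$. The triangle inequality and (S8) give

$$\sum_y\big(\sqrt{p_+(y)}-\sqrt{p_-(y)}\big)^2\le\|V_+^0-V_-^0\|^2=4\max_j\Big|\frac1D\sum_ig_j(B_i,t)\Big|^2\le\delta^2t^{2\kappa}.$$

By Proposition 1, the budget is at least

$$cW^2/\eta^2\ge c\,\ell^{2-2\kappa}e^{c\vartheta\ell}/\epsilon^2 .$$

Taking $\kappa=0$ and $\kappa=\frac12$, and restoring units, proves (1). ∎

## V. The exact exponent for self-adjoint generators

We now prove Theorem 2. Take $\Gamma=1$ and $\Delta=\theta$, and put

$$q=e^{-\theta},\qquad x_0=\tanh\frac\theta2,\qquad\omega(\theta)=\frac2\pi\arcsin x_0 .$$

Then $\beta=2/(1-\omega)$. Constants in this section may depend on parameters that are fixed as $\epsilon\to0$.

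The map $x=x_0\frac{1+z}{1-z}$ sends the unit disc slit along $[q,1)$ to the right half-plane slit along $[1,\infty)$. There the harmonic measure of the slit is $\frac2\pi\operatorname{Re}\arcsin x$. Thus $\omega$ is the harmonic measure of $[q,1)$ as seen from $z=0$.

### A. The upper bound

We use a product of the kind introduced by Newman [15]. For small $a>0$, put $s_j=(j+\frac12)a$ and

$$\mathsf B(x)=\prod_{j\ge0}\frac{\cosh s_j-x}{\cosh s_j+x}.$$

It is holomorphic and bounded by one on the right half-plane. Uniformly in real $y$, as $a\to0$,

$$-\log|\mathsf B(\cosh y)|=\sum_{j\in\mathbb Z}\log\coth\frac{|s_j-y|}2\ge\frac2a\int_a^\infty\log\coth\frac s2\,ds=\frac{\pi^2-o(1)}{2a}.$$

A Riemann sum also gives

$$-a\log\mathsf B(x_0)\to\int_0^\infty\log\frac{\cosh s+x_0}{\cosh s-x_0}\,ds=\pi\arcsin x_0=\frac{\pi^2\omega}2 .$$

The integral is evaluated by differentiating in $x_0$.

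Write $\zeta=\pi^2/(2a)$ and

$$S(z)=\mathsf B\Big(x_0\frac{1+z}{1-z}\Big)\Big/\mathsf B(x_0)=1+\sum_{k\ge1}S_kz^k .$$

Then $|S|\le e^{(\omega+o(1))\zeta}$ on the disc, and $|S|\le e^{-(1-\omega-o(1))\zeta}$ on $[q,1)$. Define

$$p(z)=\int_1^z\frac{1-S(y)}y\,dy=\sum_{k\ge1}w_k(z^k-1),\qquad w_k=-\frac{S_k}k .$$

Parseval's identity and Cauchy–Schwarz give $\sum|w_k|\le2\sup|S|$. On $[q,1]$ we have $|p-\log|\le\theta\sup_{[q,1)}|S|$.

A choice $\zeta=(1+o(1))\ell/(1-\omega)$ makes the last error at most $\theta\epsilon/2$. The spectral theorem then gives

$$\|\theta^{-1}p(e^{\theta\mathcal L})-\mathcal L\|_{2\to2}\le\epsilon/2 .$$

By the averaging formula in (F1), this also bounds the bias of each coefficient.

Sample $k$ in proportion to $|w_k|$ and take one product Pauli shot at time $k\Delta$. The required number of shots is $O((\sum|w_k|)^2/\epsilon^2)\le\epsilon^{-\beta-o(1)}$.

### B. The lower bound

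Fix $q'\in(q,1)$, and put $\omega'=\omega(\log(q'/q))$. Fix $0<b<\omega'/(1-\omega')$. Set $\eta=\epsilon\ell^3$ and $W=\eta^{-b}$.

*Small weights cannot approximate the logarithm.* Suppose a real polynomial $p=\sum_{k\ge0}w_kz^k$ has $\sum_{k\ge1}|w_k|\le W$ and $|p-\log|\le\eta$ on $[q,q']$.

Then $p-\log$ is $O(W)$ on a fixed ellipse around this interval. Truncate its Chebyshev series at degree $O(\ell)$ and apply Markov's inequality. This gives $|1-zp'(z)|=O(\eta\ell^2)$ on $[q,q']$.

The function $1-zp'(z)$ is $O(W)$ on $|z|\le q'$ and equals $1$ at $0$. By (F4),

$$1\le O\big((\eta\ell^2)^{\omega'}W^{1-\omega'}\big).$$

The right side tends to zero, so no such $p$ exists for small $\epsilon$.

*Choosing the rates.* Apply the minimax theorem as in Section IV, now to signed measures on $[q,q']$ of mass zero and total variation at most one. After scaling down, we obtain such a measure $\nu$ with

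$$\int\log x\,d\nu=\eta,\qquad\Big|\int x^k\,d\nu\Big|\le\frac\eta W\quad(k\ge1).\tag{S10}$$

The second condition is automatic once $q'^k\le\eta/W$, so only $O(\ell)$ constraints matter. By Carathéodory's theorem, we may take $\nu$ to have $m=O(\ell)$ atoms $x_i$. Their masses satisfy $|\nu_i|\le1/2$, and $m\ge2$. Put $\gamma_i=-\theta^{-1}\log x_i\in(0,1]$.

*The generators.* For each sign, split $\mathbb C^D$ by orthogonal projectors $\Pi_i$ of relative ranks $\pi_i^\pm=(1\pm\nu_i)/m$. Take $D$ to be a power of two that is polynomially large in $1/\epsilon$. Rounding the ranks then changes the quantities below by $O(m/D)=o(\eta/W)$.

On $\mathbb C^2\otimes\mathbb C^D$, define

$$\mathcal L_\pm(\rho)=\sum_i\Big[\Big(1-\frac{\gamma_i}2\Big)\Pi_i\rho\Pi_i+\frac{\gamma_i}2Z_1\Pi_i\rho\Pi_iZ_1\Big]-\rho .$$

This is a channel minus the identity, hence a Lindbladian of diamond norm at most $2$. It is self-adjoint, with eigenvalues $0$, $-\gamma_i$ and $-1$.

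Its coefficient $A_{Z_1Z_1}=\frac12\sum_i(\pi_i^\pm)^2\gamma_i$ is invariant under $U=I_2\otimes U_1$. By (S10), the two values differ by $2\eta/(\theta m^2)$, which exceeds $3\epsilon$ for small $\epsilon$. A successful estimate therefore reveals the sign.

*The averaged channels.* At time $k\Delta$, the evolution is

$$\rho\mapsto q^k\rho+\sum_i\Big[\Big(\frac{1+x_i^k}2-q^k\Big)\Pi_i\rho\Pi_i+\frac{1-x_i^k}2Z_1\Pi_i\rho\Pi_iZ_1\Big].$$

Both coefficients inside the sum are at least $(1-q')/2$.

Haar averaging turns $\rho\mapsto\Pi_i\rho\Pi_i$ into $\pi_i^2\,\mathrm{id}+\pi_i(1-\pi_i)\mathcal N$. Here $\mathcal N$ applies a uniformly random nonidentity Pauli string to $\mathbb C^D$. Each averaged channel is thus a mixture of the same four channels, and all four probabilities are $\Omega(1/m)$.

Both $\pi_i^+-\pi_i^-$ and $(\pi_i^+)^2-(\pi_i^-)^2$ are proportional to $\nu_i$. By (S10) and $\sum_i\nu_i=0$, the four probabilities differ between the signs by $O(\eta/W)$.

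Data processing now gives (S3) with $\kappa=0$ and $\delta=O(\sqrt m\,\eta/W)$. Proposition 1 yields

$$N\ge\epsilon^{-2(1+b)+o(1)} .$$

Letting $b\uparrow\omega'/(1-\omega')$ and then $q'\uparrow1$ gives the exponent $2/(1-\omega)=\beta(\theta)$. ∎
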